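# Active particles in almost harmonic moving traps: the anharmonicity threshold for work extraction without measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

For an overdamped active particle in a moving harmonic trap, the average work of an open-loop protocol equals that of a passive particle, so no work can be extracted without a measurement. We determine how far this principle extends to rigid one-dimensional traps whose curvature deviates from a constant $k$ by a small fraction $\varepsilon$. For any stationary zero-mean self-propulsion of variance $\omega^2$, we prove that the work of every protocol changes by a relative amount $O(\varepsilon+\varepsilon^2\sqrt{\mathrm{Pe}})$, where $\mathrm{Pe}=\omega^2/(kD)$ and $D$ is the thermal diffusion constant. The extracted power is at most $O(\varepsilon^4\omega^2)$. For a run-and-tumble particle at large Pe, both bounds are sharp up to constants. Once $\varepsilon$ exceeds a constant times $\mathrm{Pe}^{-1/4}$, sinusoidal shaking of a suitably corrugated convex trap extracts a power of order $\varepsilon^4\omega^2$. For an active Ornstein–Uhlenbeck particle with the same correlation function, the relative change is $O(\varepsilon)$ at every temperature, and no protocol extracts work at small $\varepsilon$. The constants for these two models depend on the persistence time. The same threshold governs the single-measurement run-and-tumble engine. Well below it, the optimal information efficiency stays close to its harmonic value, which is at most $1/(4\ln2)$. Above it, the efficiency in the corrugated trap is unbounded.

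## I. Introduction

Much of what is known exactly about the thermodynamic cost of controlling small systems comes from a particle dragged by a harmonic trap [1]. Schüttler, Garcia-Millan, Cates and Loos solved this problem for self-propelled particles [2,3]. They found that open-loop control gains nothing from activity, and that the average work cannot distinguish a run-and-tumble particle (RTP) from an active Ornstein–Uhlenbeck particle (AOUP). Extracting work therefore requires a measurement, and their engine has an information efficiency of at most $1/(4\ln 2)$. Later studies added stiffness control [4], position measurements [5] and inertia [6], while keeping the trap harmonic.

No real trap is exactly harmonic, and other potentials can harvest activity without feedback. Examples are asymmetric obstacles [7], cycles with two control parameters [8], and penetrable probes that experience negative drag [9,10]. Beyen, Maes and Pei found an analogue of inverse Landau damping for a string weakly coupled to RTPs [11]. Closest to our question is the work of Woo, Choi and Rieger [12]. To second order in the probe potential, they showed that a uniformly translating probe can receive power from one-dimensional RTPs but not from AOUPs. The linear response of RTPs to oscillating piecewise linear potentials has also been computed [13], as has optimal transport by a harmonic trap with fluctuating stiffness [14]. These results do not bound the work of all protocols in an anharmonic confining trap.

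In this work, we keep the single control parameter of Ref. [2] and ask how anharmonic the trap must be before its conclusions fail. Let $\mathcal P$ be the largest open-loop power over all protocols and all traps whose curvature stays within a small fraction $\varepsilon$ of $k$. We prove the following.

| Self-propulsion | $\varepsilon^4\,\mathrm{Pe}\le c$ | $\varepsilon^4\,\mathrm{Pe}\ge C$, including $D=0$ |
|---|---|---|
| any stationary process | $\mathcal P=0$ | $\mathcal P\le C\varepsilon^4\omega^2$ |
| RTP | $\mathcal P=0$ | $c\,\varepsilon^4\omega^2\le\mathcal P\le C\varepsilon^4\omega^2$ |
| AOUP | $\mathcal P=0$ | $\mathcal P=0$ |

In the last two rows, the constants and the admissible range of $\varepsilon$ depend on $k\tau$, where $\tau$ is the persistence time. The resonant gain used for RTPs is related to that of Refs. [11,12] and to the gain of a free-electron laser [15]. What is new here is the threshold, the power law, and bounds that hold for protocols of any amplitude, speed and duration without truncating an expansion.

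Section II defines the model and derives an exact expression for the work. Section III treats open-loop control and Sec. IV the information engine. We conclude in Sec. V. Two technical estimates are proved in the appendices.

## II. Model

### A. Equations of motion and steady state

The particle position obeys

$$\dot x=-U'(x-\lambda(t))+v(t)+\sqrt{2D}\,\xi(t),\tag{1}$$

where $\xi$ is unit Gaussian white noise. The self-propulsion $v$ is a stationary process independent of $\xi$, with mean zero, variance $\omega^2$, and right-continuous paths with left limits. For an AOUP it is an Ornstein–Uhlenbeck process. For an RTP it is redrawn uniformly from $\pm\omega$ at rate $1/\tau$. Both have correlation function $\omega^2e^{-|t|/\tau}$.

We call a trap *$\varepsilon$-harmonic*, with $0<\varepsilon\le1/2$, if $U$ is smooth, $U'(0)=0$, and

$$|U''(y)/k-1|\le\varepsilon\quad\text{for all }y.\tag{2}$$

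Each higher derivative is assumed bounded, but no constant below depends on those bounds. Such a trap is uniformly convex. For $t\le0$ we set $\lambda=0$, and the particle is in its steady state.

### B. Central question: the work of all protocols

A protocol is a smooth function $\lambda$ on $[0,t_{\rm f}]$ with $\lambda(0)=0$. Jumps are included as limits of fast ramps. The average work input is

$$W[\lambda]=-\int_0^{t_{\rm f}}dt\,\dot\lambda\,\langle U'(x-\lambda)\rangle .$$

Let $W_0[\lambda]\ge0$ be the open-loop work of the same protocol in the harmonic trap $ky^2/2$. It does not depend on $v$ or $D$, and its minimum at fixed $\lambda(t_{\rm f})=\lambda_{\rm f}$ is $\lambda_{\rm f}^2/(t_{\rm f}+2/k)$ [1,2]. We compare $W$ with $W_0$ uniformly in $\lambda$. The power $\mathcal P$ is the supremum of $-W/t_{\rm f}$ over all $\varepsilon$-harmonic traps, durations and protocols.

Theorems are stated in physical units. In proofs we set $k=\omega=1$, so that $D=1/\mathrm{Pe}$. Constants $C,c$ are numerical, while those with subscript $\tau$ depend only on $k\tau$. Their values may change between lines. Time integrals without limits run over $[0,t_{\rm f}]$.

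### C. Average work

Let $\delta(t)$ be the displacement from the trap center of a passive, noiseless particle,

$$\dot\delta=-U'(\delta)-\dot\lambda,\qquad \delta(t)=0\ \text{ for }t\le0 .$$

We compare $w=x-\lambda-\delta$ with the stationary trajectory $z$ in the resting trap, driven by the same noises:

$$\begin{aligned}\dot w&=-U'(w)-h_t(w)+v+\sqrt{2D}\,\xi,\\ \dot z&=-U'(z)+v+\sqrt{2D}\,\xi .\end{aligned}\tag{3}$$

Here $w=z$ for $t\le0$, and

$$h_t(w)=U'(w+\delta_t)-U'(w)-U'(\delta_t).$$

The force $h_t$ vanishes in a harmonic trap. In general, Eq. (2) gives

$$|h_t(w)|\le2\varepsilon\min(|\delta_t|,|w|),\qquad |h_t'|\le2\varepsilon .\tag{4}$$

Set $\Delta^2=\int\delta^2dt$. Subtracting the two equations in (3) and using $U''\ge1/2$, we find on every trajectory

$$|w_t-z_t|\le m(t):=2\varepsilon\int_0^t ds\,e^{-(t-s)/2}|\delta_s|.\tag{5}$$

In particular, $\sup m\le2\varepsilon\Delta$ and $\int m^2dt\le16\varepsilon^2\Delta^2$.

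Both $w$ and $z$ solve an equation $\dot y=-k_ty+v+\sqrt{2D}\xi$ with a random $k_t\in[1/2,3/2]$. Subtracting the thermal Ornstein–Uhlenbeck process with unit stiffness and integrating gives, for $p\geq1$,

$$\langle|y_t|^p\rangle^{1/p}\le C_p\big(\langle|v|^p\rangle^{1/p}+\sqrt D\big).\tag{6}$$

The same comparison shows that $W$ is continuous at $D=0$. Bounds that are uniform in small $D>0$ therefore also hold at $D=0$.

The input power is $(\dot\delta+U'(\delta))\langle U'(w+\delta)\rangle$. Itô's formula gives

$$\frac{d}{dt}\langle U(w+\delta)-U(w)\rangle=\dot\delta\langle U'(w+\delta)\rangle+\big\langle(h+U'(\delta))(v-U'(w)-h)+Dh'\big\rangle .$$

Eliminating $\dot\delta$ yields the exact expression

$$\begin{aligned}W={}&\langle U(w+\delta)-U(w)\rangle_{t=t_{\rm f}}\\&+\int dt\,\big\langle(U'(\delta)+h)^2+U'(\delta)(2U'(w)-v)-\varphi_t(w,v)\big\rangle,\end{aligned}\tag{7}$$

where $\varphi_t(w,v)=h_t(w)(v-U'(w))+Dh_t'(w)$.

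In the harmonic trap, with $\dot\delta_0=-\delta_0-\dot\lambda$, this reduces to $W_0=\frac12\delta_0(t_{\rm f})^2+\int\delta_0^2dt$. The argument for Eq. (5) also shows that $\delta-\delta_0$ has supremum and $L^2$ norm at most $2\varepsilon\sqrt{W_0}$. In particular, $\Delta^2\le CW_0$.

Now use $U(w+\delta)-U(w)=\delta U'(w)+\frac12\delta^2(1+O(\varepsilon))$ in Eq. (7), and replace $U'(w)$ by $U'(z)$ outside $\varphi_t$. By Eqs. (4) and (5),

$$W=(1+O(\varepsilon))\,W_0-\int dt\,(J_1+J_2)+L,\tag{8}$$

with

$$\begin{aligned}J_1&=\langle h_t(w)(v-U'(w))-h_t(z)(v-U'(z))\rangle,\\ J_2&=D\langle h_t'(w)-h_t'(z)\rangle,\\ L&=\delta(t_{\rm f})\langle U'(z_{t_{\rm f}})\rangle+\int dt\,\big[U'(\delta)\langle2U'(z)-v\rangle-\langle\varphi_t(z,v)\rangle\big].\end{aligned}$$

In the stationary ensemble, $L=0$. Indeed, $\langle U'(z)\rangle=\langle v\rangle=0$, and $\langle\varphi_t(z,v)\rangle$ is the rate of change of $\langle H(z)\rangle$ for a fixed antiderivative $H$ of $h_t$, which vanishes by stationarity. Equation (8) also holds for averages conditioned on $v(0)$, where $L$ need not vanish.

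## III. Open-loop control

### A. Bounds for any active particle

**Theorem 1.** *For every self-propulsion as in Sec. II A, every $\varepsilon$-harmonic trap and every protocol,*

$$|W-W_0|\le C\big(\varepsilon+\varepsilon^2\sqrt{\mathrm{Pe}}\big)W_0\qquad(D>0),\tag{9}$$

$$|W-W_0|\le C\varepsilon W_0+C\varepsilon^2\omega\sqrt{t_{\rm f}W_0}\qquad(1\le\mathrm{Pe}\le\infty).\tag{10}$$

*For $\varepsilon\le c$, it follows that $\mathcal P\le C\varepsilon^4\omega^2$, and that $\mathcal P=0$ if also $\varepsilon^4\mathrm{Pe}\le c$.*

*Proof.* Let $D>0$ and condition on the entire path of $v$. Denote the resulting densities of $w_t$ and $z_t$ by $\rho$ and $\tilde\rho$. Their relative entropy and relative Fisher information are

$$K=\int\rho\ln\frac{\rho}{\tilde\rho},\qquad R=\int\rho\Big(\partial_w\ln\frac{\rho}{\tilde\rho}\Big)^2 .$$

The two drifts differ by at most $2\varepsilon|\delta|$. The lemma in Appendix A therefore gives

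$$\int R\,dt\le\frac{4\varepsilon^2\Delta^2}{D^2},\qquad\int K\,dt\le\frac{4\varepsilon^2\Delta^2}{D},\qquad\|\rho'-\tilde\rho'\|_1\le7\sqrt R .$$

Integration by parts in $w$ gives $|J_2|\le14\varepsilon|\delta|D\langle\sqrt R\rangle$. By Cauchy–Schwarz in time,

$$\int|J_2|\,dt\le C\varepsilon^2\Delta^2,\tag{11}$$

uniformly in $D$.

For $J_1$, write $\rho-\tilde\rho=(\sqrt\rho-\sqrt{\tilde\rho})(\sqrt\rho+\sqrt{\tilde\rho})$ and use the standard inequality $\|\sqrt\rho-\sqrt{\tilde\rho}\|_2^2\le K$. Cauchy–Schwarz and Eq. (6) give $|J_1|\le C\varepsilon|\delta|\sqrt{(1+D)\langle K\rangle}$. Hence

$$\int|J_1|\,dt\le C\varepsilon^2(1+D^{-1/2})\Delta^2 .\tag{12}$$

Equations (8), (11) and (12) prove Eq. (9).

Alternatively, Eqs. (4) and (5) bound the expression averaged in $J_1$ by $C\varepsilon m(|v|+|w|+|z|)$. For $D\le1$, this gives $\int|J_1|dt\le C\varepsilon^2\Delta\sqrt{t_{\rm f}}$, which proves Eq. (10).

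For small $\varepsilon$, Eq. (10) implies $W\ge\frac12W_0-C\varepsilon^2\sqrt{t_{\rm f}W_0}\ge-C'\varepsilon^4t_{\rm f}$. When $\varepsilon^4\mathrm{Pe}\le c$ or $\mathrm{Pe}<1$, Eq. (9) gives $W\ge0$. ∎

Thus, whenever $\varepsilon+\varepsilon^2\sqrt{\mathrm{Pe}}$ is small, no protocol improves on the transport cost $\lambda_{\rm f}^2/(t_{\rm f}+2/k)$ by more than a fraction of that order. The term proportional to $\varepsilon$ is unavoidable, as a jump in a trap of stiffness $(1+\varepsilon)k$ shows. Whether the second term is needed depends on the model.

### B. Active Ornstein–Uhlenbeck particles

**Theorem 2.** *For an AOUP, every $\varepsilon$-harmonic trap, every protocol and every $D\ge0$,*

$$|W-W_0|\le C_\tau\,\varepsilon\,W_0 .\tag{13}$$

*In particular, $\mathcal P=0$ for $\varepsilon\le1/C_\tau$.*

*Proof.* For $D>1$, use Eq. (9). For $0<D\le1$, Appendix B shows that

$$\int|J_1|\,dt\le C_\tau\varepsilon^2\Delta^2,\tag{14}$$

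with a constant independent of $D$. Equations (8) and (11) then give Eq. (13). The case $D=0$ follows by continuity. ∎

Physically, AOUPs at a given position have a smooth distribution of velocities. Any fine pattern that the trap imprints on their density is erased by this spread, even without thermal noise.

### C. Run-and-tumble particles

At $D=0$, all right-moving RTPs at a given position have the same velocity. We exploit this by corrugating the trap so that they all cross the corrugations at the same frequency, and shaking it slightly below that frequency.

**Theorem 3.** *There are $\varepsilon_\tau,c_\tau>0$ with the following property. If $\varepsilon\le\varepsilon_\tau$ and $\varepsilon^4\mathrm{Pe}\ge1/c_\tau$, then there are an $\varepsilon$-harmonic trap and a sinusoidal protocol for which an RTP gives*

$$\limsup_{t_{\rm f}\to\infty}\frac{W}{t_{\rm f}}\le-c_\tau\,\varepsilon^4\omega^2 .\tag{15}$$

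The proof occupies the next four subsections.

#### 1. Trap and protocol

Fix a smooth function $0\le\psi\le1$ that is positive exactly on $(1/4,3/4)$. Define

$$\theta(y)=-\ln[4(1-y)],\qquad y<1 .$$

Up to a constant, $\theta$ is the travel time of a right-moving particle in the harmonic trap. On $(1/4,3/4)$ it takes values in $(-\ln3,0)$. For $q\ge2$, take

$$U(y)=\tfrac12y^2+g(y),\qquad g''(y)=\varepsilon\,\psi(y)\cos[q\theta(y)],\tag{16}$$

with $g=0$ for $y\le1/4$. This trap is $\varepsilon$-harmonic. Integration by parts gives $|g'|\le C\varepsilon/q$, while $|g'''|\le C\varepsilon q$ and $|g''''|\le C\varepsilon q^2$.

Let $0<a\le1/4$, $A=a/q$ and $\Omega=q-1$. The protocol is

$$\lambda(t)=-A\sin\Omega t-\frac A\Omega(1-\cos\Omega t).\tag{17}$$

Since $g$ vanishes on $[-A,A]$, we have $\delta=\delta_0=A\sin\Omega t$ and $h_t(w)=g'(w+\delta)-g'(w)$. In particular, $W_0/t_{\rm f}\to A^2/2$. We assume that $\varepsilon\le a$ and $D\le A^2$.

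#### 2. Reduction to the harmonic steady state

Let $Z$ be the stationary solution of $\dot Z=v-Z$, so that $|Z|<1$. In this subsection, $O(\cdot)$ bounds each fixed moment norm, with a constant independent of $t,a,q,\varepsilon,D$ and $\tau$.

The difference $z-Z$ is a thermal Ornstein–Uhlenbeck process of variance $D$ plus a term bounded by $\sup|g'|$. Hence $z-Z=O(A)$. Also, $|w-z|\le4\varepsilon A$ by Eq. (5). For any $y$ between $z_t$ and $w_t$, the mean value theorem gives

$$h_t(y)=\delta_t\,g''(Z_t)+O(a\varepsilon A),\qquad h_t'(y)=\delta_t\,g'''(Z_t)+O(a\varepsilon Aq).$$

The difference $d=w-z$ obeys $\dot d=-d-[g'(w)-g'(z)]-h_t(w)$. The bracket is at most $4\varepsilon^2A\le4a\varepsilon A$ in modulus, so

$$d_t=-\int_0^tdr\,e^{-r}\delta_{t-r}\,g''(Z_{t-r})+O(a\varepsilon A).$$

Next, write

$$J_1=\langle[h_t(w)-h_t(z)](v-U'(w))\rangle-\langle h_t(z)[U'(w)-U'(z)]\rangle .$$

The second term is $O(\varepsilon^2A^2)$. In the first, $v-U'(w)=\dot Z+O(A)$. Therefore

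$$J_1=-\int_0^tdr\,e^{-r}\delta_t\delta_{t-r}\big\langle g'''(Z_t)\dot Z_t\,g''(Z_{t-r})\big\rangle+O\big(\varepsilon^2A^2(aq+1)\big).$$

We have $g'''=-\varepsilon q\psi\theta'\sin(q\theta)+O(\varepsilon)$, and the time average of $\delta_t\delta_{t-r}$ is $\frac12A^2\cos\Omega r$. Inserting these into Eq. (8) and using Eq. (11), we obtain

$$\limsup_{t_{\rm f}\to\infty}\frac W{t_{\rm f}}\le\frac{A^2}2\Big[1+C\varepsilon-\varepsilon^2q\,\big(G(q)-Ca\big)\Big].\tag{18}$$

Here, with $\theta_r=\theta(Z_r)$,

$$G(q)=\int_0^\infty dr\,e^{-r}\cos(\Omega r)\big\langle\psi(Z_0)\psi(Z_r)\,\dot\theta_r\sin(q\theta_r)\cos(q\theta_0)\big\rangle .$$

#### 3. Resonance

Since $\Omega=q-1$, the trigonometric factors in $G$ combine to

$$\frac14\sum_{\sigma,\sigma'=\pm1}\sin\big[q(\theta_r+\sigma\theta_0+\sigma'r)-\sigma'r\big].$$

Average over $q\in[Q,2Q]$ and let $Q\to\infty$. By dominated convergence, each term contributes only on the set where $\theta_r+\sigma\theta_0+\sigma'r=0$. We need only consider $Z_0,Z_r\in(1/4,3/4)$.

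When $v=1$, we have $\dot\theta=1$. When $v=-1$, we have $\dot\theta=-(1+Z)/(1-Z)$, which is always negative and is below $-1$ for $Z>0$. There are three cases.

- If $\sigma'=1$, the derivative of $\theta_r+r$ is nonzero between tumbles in this region. The condition thus holds for at most countably many $r$ on each trajectory.
- If $\sigma'=-1$ and $\sigma=1$, the condition never holds, because $\theta_r+\theta_0-r<0$.
- If $\sigma'=\sigma=-1$, it holds exactly when $v=1$ throughout $(0,r)$.

The average of $G$ therefore converges to

$$G_*=\frac14\int_0^\infty dr\,e^{-r}\sin r\,\big\langle\psi(Z_0)\psi(Z_r)\,\mathbf 1\{v=1\text{ on }(0,r)\}\big\rangle .\tag{19}$$

Wherever the integrand is nonzero, $r=\theta_r-\theta_0<\ln3<\pi$, so $\sin r>0$. Moreover, the event that $Z_0\in(1/4,1/2)$ and $v=1$ on $(0,1)$ has positive probability. It is realized by a long left run followed by a right run that began at a suitable time. Hence $G_*>0$, and it depends only on $\tau$.

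#### 4. Choice of parameters

For all $Q\ge Q_\tau$, there is a $q\in[Q,2Q]$ with $G(q)\ge3G_*/4$. Fix $a$ so that $Ca\le G_*/4$ in Eq. (18). Then

$$\limsup_{t_{\rm f}\to\infty}\frac W{t_{\rm f}}\le\frac{A^2}2\Big[1+C\varepsilon-\tfrac12G_*\varepsilon^2Q\Big].\tag{20}$$

Choose $Q=8/(G_*\varepsilon^2)$. For sufficiently small $\varepsilon$, we have $Q\ge Q_\tau$, $\varepsilon\le a$ and $C\varepsilon\le1$, so the bracket is at most $-2$. The extracted power is then at least

$$A^2\ge\frac{a^2}{4Q^2}=c_\tau\varepsilon^4,\qquad c_\tau=(aG_*/16)^2 .$$

The remaining assumption $D\le A^2$ follows from $\varepsilon^4\mathrm{Pe}\ge1/c_\tau$. This proves Theorem 3. ∎

At large finite Pe, we may instead choose $Q=a\sqrt{\mathrm{Pe}}/2$. Equation (20) then gives $\limsup W/W_0\le1+C\varepsilon-c_\tau\varepsilon^2\sqrt{\mathrm{Pe}}$, so the second term in Eq. (9) is also sharp.

Theorems 1–3 establish the table in the Introduction. In particular, at $D=0$ there are traps with curvature arbitrarily close to constant that extract work from an RTP by shaking, while no protocol in the same trap extracts work from the matched AOUP.

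## IV. Information engine

We now allow one exact measurement of $v(0)=\pm\omega$ on an RTP, followed by a protocol that depends on the outcome. Following Ref. [2], the information efficiency is the mean extracted work divided by $\tau\omega^2\ln2$. Let $\eta^*(U)$ be its supremum over durations and protocols, with free final trap position.

For the harmonic trap, Ref. [2] shows that the optimal extracted work at duration $t_{\rm f}$ is $\tau\omega^2\Delta w^{\rm engine}$ for either outcome, where

$$\Delta w^{\rm engine}=\frac{k\tau}{2(1+k\tau)^2}+\frac{1-e^{-2t_{\rm f}/\tau}}8 .\tag{21}$$

The supremum $\eta_0^*$ in the harmonic trap is therefore at most $1/(4\ln2)$.

**Theorem 4.** *Let $1\le\mathrm{Pe}<\infty$ and $\chi=\varepsilon+\varepsilon^2\sqrt{\mathrm{Pe}}$. If $\chi$ is sufficiently small, depending on $k\tau$, then every $\varepsilon$-harmonic trap satisfies*

$$|\eta^*(U)-\eta_0^*|\le C_\tau\chi .$$

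*For the traps of Theorem 3, $\eta^*(U)=\infty$.*

*Proof.* For the second statement, apply the protocol (17) regardless of the outcome. The extracted work grows linearly with $t_{\rm f}$, while the information cost stays fixed.

For the first statement, fix an outcome and its protocol, and use Eq. (8) with conditional averages. Equations (11) and (12) remain valid, because they were derived by conditioning on the whole path of $v$, and because conditioning on $v(0)$ at most doubles each moment. It remains to estimate $L$.

Couple the two conditional ensembles using the same thermal noise and the same redraws of $v$. Then $v^+-v^-=2$ on the interval between redraws that contains $t=0$, and $v^+=v^-$ elsewhere. The endpoints of this interval lie at exponentially distributed distances from zero. An observable $O$ with vanishing stationary mean has conditional means $\pm\frac12\langle O^+-O^-\rangle$.

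The difference $\bar d=z^+-z^-$ satisfies

$$\dot{\bar d}=-k_t\bar d+v^+-v^-,\qquad|k_t-1|\le\varepsilon .$$

Consequently, $\langle\bar d^{\,2}\rangle$ and $\langle(v^+-v^-)^2\rangle$ are at most $C_\tau e^{-c_\tau t}$. Subtracting the equation with $k_t=1$ shows that the conditional mean of $U'(z_t)$ differs from its harmonic value by at most $C_\tau\varepsilon e^{-c_\tau t}$.

By Eqs. (4) and (6), the conditional mean of the first term in $\varphi_t(z,v)$ is at most $C_\tau\varepsilon(1+|\delta_t|)e^{-c_\tau t}$ in modulus. For the second term, apply Appendix A to $z^\pm$ at fixed paths $v^\pm$. This gives

$$\dot K\le-\frac K2+\frac{(v^+-v^-)^2}{2D},$$

and hence $D\langle K\rangle\le C_\tau e^{-c_\tau t}$. Since $\|\rho^+-\rho^-\|_1\le2\sqrt K$ and $D\le1$, we obtain $D|\langle h_t'(z^+)-h_t'(z^-)\rangle|\le C_\tau\varepsilon e^{-c_\tau t}$.

Let $L_0$ be the value of $L$ in the harmonic trap. These estimates, together with the bound on $\delta-\delta_0$, give $|L-L_0|\le C_\tau\varepsilon(1+\sqrt{W_0})$. The conditional work thus satisfies

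$$|W-W_0-L_0|\le C_\tau\chi(1+W_0),$$

uniformly in the protocol and its duration.

The functional $W_0$ is quadratic in $\lambda$, and $L_0$ is linear. The infimum of their sum is $-\tau\Delta w^{\rm engine}$ by Eq. (21). Rescaling $\lambda$ shows that

$$\inf_\lambda\big[(1\pm C_\tau\chi)W_0+L_0\big]=-\frac{\tau\Delta w^{\rm engine}}{1\pm C_\tau\chi}.$$

Therefore $\inf_\lambda W$ lies within $C_\tau\chi$ of the harmonic optimum for every $t_{\rm f}$, which proves the claim. ∎

## V. Conclusion

The harmonic results of Ref. [2] have different ranges of validity for the two standard active particles. For AOUPs, the open-loop work is stable under all small changes of curvature, at any temperature. For RTPs, the worst-case tolerance shrinks as $\mathrm{Pe}^{-1/4}$. Beyond it, a convex trap with one control parameter can operate as an engine without acquiring information. No stationary self-propulsion of the same variance has a parametrically lower threshold or a parametrically higher power. Non-Gaussian statistics, which do not affect the average work in a harmonic trap, can thus determine its sign in a nearly harmonic one.

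The exponents are sharp, but we have not optimized the constants, and the two bounds locate the threshold only up to a factor depending on $k\tau$. The construction uses a designed corrugation with a wavelength of order $\varepsilon^2\omega/k$, and it does not imply that a generic anharmonic trap extracts work. The sharp constants and the corresponding problem in higher dimensions remain open.

## Appendix A: Smoothing by thermal noise

The following lemma collects standard entropy arguments in the form needed above.

**Lemma.** *Let $D>0$. Consider the solutions, started in the infinite past, of $\dot y=b_t(y)+\sqrt{2D}\xi$ and of the same equation with drift $\tilde b_t$. Suppose that both drifts are deterministic, have slopes in $[-3/2,-1/2]$, and satisfy $|b_t-\tilde b_t|\le f(t)$, with $f=0$ before some finite time. The densities $\rho,\tilde\rho$, with $K$ and $R$ defined as in Sec. III A, obey*

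$$\dot K\le-\frac D2R+\frac{f^2}{2D},\qquad K\le DR,\qquad\|\rho'-\tilde\rho'\|_1\le7\sqrt R .$$

*Proof.* The Fokker–Planck equations give

$$\dot K=-DR+\int\rho\,(b-\tilde b)\,\partial_y\ln(\rho/\tilde\rho).$$

Young's inequality yields the first bound.

For the second, we use Gross's inequality [16]. It states that a smooth functional $\Phi$ of white noise with $\langle\Phi^2\rangle=1$ satisfies

$$\langle\Phi^2\ln\Phi^2\rangle\le2\Big\langle\int ds\,\Big|\frac{\delta\Phi}{\delta\xi(s)}\Big|^2\Big\rangle .$$

Here $|\delta\tilde y_t/\delta\xi(s)|\le\sqrt{2D}\,e^{-(t-s)/2}$ for $s<t$, and the square of this bound integrates to $2D$. Taking $\Phi=\sqrt{\rho/\tilde\rho}\,(\tilde y_t)$ gives $K\le DR$.

For the third, shift a trajectory by $\ell(s-t+1)$ during $t-1\le s\le t$. The shifted process solves the original equation with an extra drift of modulus at most $5|\ell|/2$. By Girsanov's theorem, the relative entropy of the translated density with respect to $\rho$ is at most $(5\ell/2)^2/(4D)\le2\ell^2/D$. This also bounds $\|\sqrt{\rho(\cdot-\ell)}-\sqrt\rho\|_2^2$. Letting $\ell\to0$ gives $\|(\sqrt\rho)'\|_2^2\le2/D$, and likewise for $\tilde\rho$. Finally,

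$$\rho'-\tilde\rho'=2(\sqrt\rho-\sqrt{\tilde\rho})(\sqrt\rho+\sqrt{\tilde\rho})'+\sqrt{\rho\tilde\rho}\;\partial_y\ln(\rho/\tilde\rho).$$

By Cauchy–Schwarz, its $L^1$ norm is at most $4\sqrt{2K/D}+\sqrt R\le7\sqrt R$. ∎

## Appendix B: Smoothing by Gaussian self-propulsion

We prove Eq. (14) for $0<D\le1$. The main tool is a commutator estimate for velocity averages, of the type developed by Jabin, Lin and Tadmor [17]. Applied to the cumulative distribution, the multiplier is local in position, and the trap force drops out of that estimate exactly, as in Bony's interaction functional [18].

In this appendix, constants may depend on $\tau$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(dw\,dv)$.

### 1. Equation for the cumulative distribution

Let $p_t$ and $p_{\rm ss}$ be the densities of $(w_t,v_t)$ and $(z_t,v_t)$. Both have the standard Gaussian marginal $\gamma(v)$. Define

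$$F(w,v)=\int_{-\infty}^w(p_t-p_{\rm ss}),\qquad u=\frac{\mu F}{\sqrt\gamma},\qquad r=\frac{\mu\,p_{\rm ss}}{\sqrt\gamma},$$

with weight $\mu=1+w^2$. Put $b=-U'(w)-h_t(w)$, so that $|b'|\le3/2$ and $|b|\le3|w|/2$. Subtracting the Fokker–Planck equations and integrating over $w$ gives

$$\partial_tF+(v+b)\partial_wF=D\partial_w^2F+\tau^{-1}\partial_v(v+\partial_v)F+h_t\,p_{\rm ss}.$$

Equivalently,

$$\partial_tu+(v+b_1)\partial_wu=D\partial_w^2u-\tau^{-1}\mathcal Au+(\beta v+b_2)u+h_tr,\tag{B1}$$

with $u=0$ at $t=0$. Here

$$\mathcal A=-\partial_v^2+\tfrac14v^2+\tfrac12,\qquad\beta=\mu'/\mu,$$

$$b_1=b+2D\beta,\qquad b_2=b\beta+D(\beta^2-\beta')+\tau^{-1}.$$

The functions $b_1,b_2,\beta$ are independent of $v$ and uniformly Lipschitz in $w$. The last two are also uniformly bounded. With $\mathcal B=1-\partial_v^2$, we have the quadratic-form inequalities $\mathcal A\ge1$, $1\le\mathcal B\le2\mathcal A$ and $v^2\le4\mathcal A$.

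For $D>0$, both $u$ and $r$ are Schwartz functions of $(w,v)$. Indeed, interior parabolic estimates bound each derivative of the densities by a polynomial times the nearby probability mass. This mass is at most $C_n(1+|w|)^{-n}e^{-v^2/3}$ for every $n$, by Eq. (6) and the Gaussian marginal. Also, $F$ vanishes at both ends of the $w$ axis. These facts only serve to justify the integrations by parts below, and their constants do not enter the estimates.

### 2. The source term

We first bound the conditional density $p_{\rm ss}(z|v)$. Let $\Gamma$ be $v(-1)-e^{-1/\tau}v(0)$, normalized to unit variance. Decompose the Gaussian path as $v(s)=\Gamma e(s)+\tilde v(s)$, with $\tilde v$ independent of $\Gamma$. The covariance $e(s)=\langle\Gamma v(s)\rangle$ vanishes at $s=0$ and is positive for $s<0$. At fixed $\tilde v$ and $\xi$,

$$\frac{\partial z_0}{\partial\Gamma}\ge\int_{-\infty}^0ds\,e^{3s/2}e(s)>0 .$$

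Since $v(0)=\tilde v(0)$, it follows that $p_{\rm ss}(z|v)\le C$. Equation (6) then gives $\|r\|^2=\langle\mu(z)^2p_{\rm ss}(z|v)\rangle\le C$.

The function $r$ solves the stationary version of Eq. (B1) with $h=0$ and an additional term $U''r$ on the right. Pairing that equation with $r$ gives $\|\mathcal A^{1/2}r\|^2\le C\|r\|^2+C\|r\|\|vr\|$. Thus $\|\mathcal A^{1/2}r\|\le C$, and

$$S(t):=\|\mathcal B^{1/2}(h_tr)\|\le C\varepsilon|\delta_t| .\tag{B2}$$

### 3. Energy estimates

Let $\Lambda=1+|\partial_w|$, and define

$$E=(u,\Lambda u),\qquad X=\|\mathcal B^{-1/2}\partial_wu\|,$$

$$Y^2=(u,\Lambda\mathcal Au)+D(\partial_wu,\Lambda\partial_wu).$$

Note that $\|u\|^2\le E\le Y^2$. Pairing Eq. (B1) with $u$, integrating in time and absorbing $\|vu\|$ by Young's inequality gives

$$\int\|\mathcal B^{1/2}u\|^2dt\le C\int(\|u\|^2+S^2)\,dt.\tag{B3}$$

Next, pair Eq. (B1) with $\Lambda u$. The term $v\partial_wu$ contributes zero. For the term containing $b_1$, we use

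$$\int f\,|\partial_w|f\,dw=\frac1{2\pi}\iint\frac{(f(w)-f(w'))^2}{(w-w')^2}\,dw\,dw'.$$

Polarization and integration by parts give

$$\int b_1f'\,|\partial_w|f\,dw=-\frac1{4\pi}\iint\frac{(f(w)-f(w'))^2}{(w-w')^2}\Big[b_1'(w)+b_1'(w')-2\frac{b_1(w)-b_1(w')}{w-w'}\Big]dw\,dw'.$$

The bracket is bounded, so $|(b_1\partial_wu,\Lambda u)|\le CE$.

Multiplication by a bounded Lipschitz function is bounded on $H^{1/2}(\mathbb R)$. Therefore $\|\Lambda^{1/2}(\beta v+b_2)u\|\le CY$, and this term contributes at most $CY\sqrt E$. The source contributes at most $S(X+\|u\|)$. Absorbing $Y$ into the dissipative terms, we obtain

$$E(t_{\rm f})+\int Y^2dt\le C\int(E+SX+S^2)\,dt.\tag{B4}$$

### 4. Velocity averaging

Let $\mathcal H$ be the Fourier multiplier in $v$ with symbol $-i\arctan\zeta$, where $\partial_v$ has symbol $i\zeta$. It is real, antisymmetric and bounded. It commutes with $\partial_v$ and satisfies

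$$v\mathcal H-\mathcal Hv=\mathcal B^{-1}.$$

In particular, it is bounded in the norm $\|\mathcal A^{1/2}\cdot\|$. The operator $T=\mathcal H\partial_w$ is symmetric, and $|(u,Tu)|\le CE$.

Pair Eq. (B1) with $Tu$. The two transport terms are

$$(v\partial_wu,\mathcal H\partial_wu)=\tfrac12X^2,\qquad(b_1\partial_wu,\mathcal H\partial_wu)=0 .$$

The first identity follows from the commutator. The second follows from antisymmetry in $v$ at each fixed $w$.

On the right of Eq. (B1), the first three terms contribute at most $CY^2$, as is seen by placing half a $w$ derivative on each factor. The source contributes at most $CSX$. Thus

$$\frac{d}{dt}(u,Tu)+X^2\le C(Y^2+SX).$$

Integrating, inserting Eq. (B4), and absorbing $SX$ gives

$$\int X^2dt\le C\int(E+S^2)\,dt.\tag{B5}$$

By Cauchy–Schwarz, $E\le\|\mathcal B^{1/2}u\|(X+\|u\|)$. Young's inequality with a small coefficient of $X^2$, together with Eqs. (B3) and (B5), now yields

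$$\int(X^2+E)\,dt\le C\int(\|u\|^2+S^2)\,dt.\tag{B6}$$

### 5. Completion of the estimate

Splitting the Fourier transform in $w$ at wave number $M$ gives

$$\|u\|^2\le\frac EM+\frac M\pi\int dv\Big(\int|u|\,dw\Big)^2 .\tag{B7}$$

The ratio $F/\gamma$ is the difference of the distribution functions of $w_t$ and $z_t$ conditioned on $v_t=v$. The pathwise bound (5) therefore implies

$$\int|u|\,dw\le\sqrt\gamma\;m(t)\,\langle1+w_t^2+z_t^2\mid v_t=v\rangle .$$

By Jensen's inequality and Eq. (6) with $p=4$, the double integral in Eq. (B7) is at most $Cm^2$. Choose $M$ large enough to absorb $E/M$ in Eq. (B6). With Eqs. (5) and (B2), we find

$$\int(X^2+\|u\|^2)\,dt\le C\int(m^2+S^2)\,dt\le C\varepsilon^2\Delta^2 .\tag{B8}$$

Finally,

$$J_1=\Big(h_t\,(v-U')\frac{\sqrt\gamma}{\mu},\ \partial_wu-\beta u\Big).$$

Since $(1+|w|)/\mu$ is square integrable, the first entry has norm $\|\mathcal B^{1/2}\cdot\|$ at most $C\varepsilon|\delta_t|$. Hence $|J_1|\le C\varepsilon|\delta_t|(X+\|u\|)$. Cauchy–Schwarz in time and Eq. (B8) prove Eq. (14). ∎
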